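# Tight Cache Miss Bounds for Series-Parallel Computations Under General Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to within an absolute constant factor, the worst-case caching cost of every series-parallel computation under a scheduler that may make $S$ steals from arbitrary queue positions. The model has private, noninterfering ideal caches of size $M$, blocks of size $B$, and fixed addresses. The worst case is over all timings and numbers of processors. The cost is $\Theta(Q+\Phi(S))$, where $Q$ is the sequential cost and $\Phi(S)$ is a parameter of the computation that does not depend on $M$. We also sharpen the $2Q+O(S\cdot M/B)$ bound of Cole and Ramachandran to $2Q+2(S-1)M/B$ for $S\ge1$, and show that equality can hold. When the data use of nested tasks grows geometrically, we reduce the coefficient of $Q$ to 1 and find the optimal order of the remaining term.

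## 1 Introduction

The caching cost of a multithreaded algorithm is commonly expressed through its sequential cost $Q$ and the number $S$ of steals, that is, tasks moved between processors. Most such bounds assume work stealing, where a thief takes the oldest task in a queue. Cole and Ramachandran [5] gave bounds for *general schedulers*, where a thief may take any queued task. They proved one bound for all series-parallel computations, and a finer one for a class of divide and conquer algorithms, the cache-compliant hierarchical balanced parallel (HBP) algorithms.

This paper strengthens both results. We put the first in its exact form. We replace the second by a bound that applies to every series-parallel computation and is optimal, up to a constant factor, for each of them. Table 1 shows the effect on some standard algorithms.

As in [5], our bounds do not involve the number of processors, and we do not count false sharing. Our lower bounds choose the timing and use up to $S+1$ processors.

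| Algorithm | Range | Overhead in [5] | Overhead here (tight) |
|---|---|---|---|
| $n^3$ matrix multiply, GEP; row-major | $S\le n^3$ | $\frac{n^2}{B}S^{1/3}+SB$ | $\frac{n^2}{B}S^{1/3}+nS^{2/3}$ |
| The same; bit-interleaved | $S\le n^3$ | $\frac{n^2}{B}S^{1/3}+SB$ | $\frac{n^2}{B}S^{1/3}+S$ |
| Strassen; bit-interleaved | $S\le n^\lambda$ | $\frac{n^2}{B}S^{1-2/\lambda}+SB$ | $\frac{n^2}{B}S^{1-2/\lambda}+S$ |
| Longest common subsequence (LCS) | $S\le n^2$ | $\frac nB\sqrt S+SB$ | $\frac nB\sqrt S+S$ |

**Table 1.** The term added to the usual sequential bound, up to constant factors, with a tall cache and the stack conventions of Appendix A. GEP is the Gaussian Elimination Paradigm, and $\lambda=\log_2 7$. Each entry in the last column is also a lower bound on the worst-case cost (in the first row, for $n\ge B$).

### 1.1 Related Work

Under work stealing, an execution breaks into at most $2S+1$ contiguous pieces of the sequential execution. This gives the bound $Q+2S\cdot M/B$ of Blumofe et al. [2]; see also Acar, Blelloch and Blumofe [1]. Frigo and Strumpen [8] and Cole and Ramachandran [4] lowered the second term for classes of recursive algorithms.

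More recently, Gu, Napier and Sun [9] applied such bounds to subcomputations. For several algorithms under randomized work stealing, they obtained overheads, in terms of the number of processors, whose main terms are within polylogarithmic factors of optimal. Their results depend on that scheduler and are not comparable with ours. They leave other schedulers as future work.

With a general scheduler, one steal can create many pieces. To our knowledge, the best bounds in this setting are the following two from [5].

* Every series-parallel computation costs $2Q+O(S\cdot M/B)$ [5, Theorem 2.1]. The proof gives $2Q+(5S+1)M/B$. It does not settle whether the factor 2 is needed.
* Given a tall cache and conditions on data layout, a cache-compliant HBP algorithm costs $O(Q+\sum_i x(\tau_i)/B+SB)$ [5, Theorem 2.2]. The sum is over $O(S)$ possibly nested recursive tasks, and $x(\tau)$ is the size of $\tau$ plus the sizes of the tasks it calls.

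The first bound rests on the insight that the pieces can be grouped into contiguous stretches, each shared by at most two processors. Our Lemma 4.1 develops this idea.

### 1.2 Overview of Our Results

We work with fixed addresses and noninterfering caches, as specified in Section 2. Replacement is optimal unless we mention LRU.

Theorem 1 gives the bound $2Q+2(S-1)M/B$ and shows that it is attained. In particular, a single steal can double the cost.

Theorem 2 shows that the worst-case cost of each computation is $\Theta(Q+\Phi(S))$. Here $\Phi(S)$ is the largest total number of blocks touched by $S$ disjoint subcomputations, each growing from a stealable node. No recursive structure, data layout or tall cache is assumed. Since the estimate is two-sided, no bound in terms of $S$ in this model can improve on it by more than a constant factor, for any computation. The theorem also has a form that is easy to apply: up to constants, $M/B$ can be replaced by one plus the number of blocks touched by the $S$-th largest task.

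Theorem 3 concerns balanced computations. Their cost is $(1+o(1))Q$ whenever $S\cdot M/B=o(Q)$, under both optimal and LRU replacement.

Earlier analyses cut the execution into pieces and pay to refill the cache for each piece. To prove Theorems 1 and 2, we instead take one sequential miss at a time and count how often the parallel execution repeats it.

*Organization.* Section 2 states the theorems and derives Table 1. Section 3 describes general schedulers. Sections 4, 5 and 6 prove the three theorems. The appendices treat execution stacks and invalidations.

## 2 Our Main Theorems

Each processor has a private, initially empty cache of $k=M/B$ blocks. Each node of the computation dag accesses at most one block, which does not depend on the schedule. Caches are *noninterfering* [8]: a processor's misses are determined by its own sequence of accesses.

A *task* is one of the following:

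* a single node;
* a series composition $T_1;T_2$ of two tasks, with an edge from $\mathrm{last}(T_1)$ to $\mathrm{first}(T_2)$;
* a fork-join task $\tau_f=L_f\parallel R_f$. It consists of a fork node $f$, two tasks $L_f$ and $R_f$ called its left and right *branches*, and a join node $j_f$. Edges go from $f$ to the first node of each branch, and from the last node of each branch to $j_f$.

A *series-parallel computation* is a task with a fixed decomposition of this kind, and its tasks are all those that occur in the decomposition. A node is *stealable* if it is the first node of a right branch.

The sequential execution runs left branches before right branches, and we number the nodes $1,\dots,N$ in this order. Let $Q(m)$ be its cost with a cache of $m$ blocks, so that $Q=Q(k)$. We write $C$ for the total number of misses in a given parallel execution. We write $C^*(S)$ for the maximum of $C$ over all executions with at most $S$ steals, on any number of processors.

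**Theorem 1.** *Suppose a general scheduler executes a series-parallel computation with $S\ge1$ steals. Then, for every $1\le m\le k$,*
$$C\le 2Q(m)+2(S-1)m .$$
*In particular, $C\le 2Q+2(S-1)M/B$. For all integers $k\ge1$, $S\ge1$ and $Q\ge2k$, this last bound holds with equality for some computation and some execution on $S+1$ processors.*

The *footprint* $\mathrm{fp}(X)$ of a set $X$ of nodes is the number of distinct blocks that they access.

**Definition 2.1 (Kernel).** A *kernel* is a nonempty set $K$ of nodes in which every node except the smallest, called the *root*, has an immediate predecessor in $K$. A kernel is *stealable* if its root is. We let $\Phi(S)$ be the maximum of $\sum_i\mathrm{fp}(K_i)$ over all families of at most $S$ disjoint stealable kernels.

These kernels play a role similar to the task kernels of [5], but they are defined without reference to an execution. Let $Z_S$ be the $S$-th largest footprint of a task, counted with multiplicity, or 0 if there are fewer than $S$ tasks.

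**Theorem 2.** *For every series-parallel computation and every $S\ge1$:*

*(i)* $\quad\frac14\,(Q+\Phi(S))\le C^*(S)\le 3Q+2\Phi(S)$;

*(ii)* $\quad C^*(S)\le 2Q+S\,(4Z_S+6)$.

**Definition 2.2 (Balanced computation).** A computation is *$d$-balanced* if every strictly nested sequence $\tau_0\subset\tau_1\subset\dots\subset\tau_d$ of fork-join tasks with $\mathrm{fp}(\tau_0)>k$ has $\mathrm{fp}(\tau_d)\ge2\,\mathrm{fp}(\tau_0)$.

For example, recursive scans and in-place recursive matrix multiplication are $O(1)$-balanced once $k$ exceeds a suitable constant.

**Theorem 3.** *Let $C$ and $Q$ both be measured under optimal replacement, or both under LRU. Every execution of a $d$-balanced series-parallel computation with $S\ge1$ steals satisfies*
$$C\le Q+O\!\left(d\,Sk\,\log\Big(2+\frac{Q}{Sk}\Big)\right).$$
*Conversely, whenever $S$ and $Q/(Sk)$ are powers of two greater than 1, some 1-balanced computation with sequential cost $Q$ has $C^*(S)\ge Q+\frac12Sk\log_2(Q/(Sk))$.*

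### 2.1 Analysis of Specific Algorithms

Theorem 2(ii) reduces the analysis of an algorithm to counting its large tasks. If local variables are kept on execution stacks, Appendix A gives the corresponding bound $O(Q(\lfloor k/c\rfloor)+S(Z_S+1))$, for a constant $c$ and $k\ge c$. For the algorithms below, shrinking a tall cache by a constant factor changes the usual sequential bound by only a constant factor.

**Matrix multiply, GEP, Strassen, LCS.** See [3, 5, 7] for these algorithms. Level $j$ of the recursion has $\Theta(\alpha^j)$ calls, each of side $s=n/2^j$ and footprint $\Theta(\phi(s))$. The parameters are as follows.

* Matrix multiply and GEP have $\alpha=8$, and Strassen has $\alpha=7$. Here $\phi(s)=s^2/B+1$ for the bit-interleaved layout. For row-major matrix multiply and GEP, $\phi(s)=s^2/B+s$; this is only an upper bound if $n<B$. Put $\beta=4$.
* LCS has $\alpha=4$ and $\phi(s)=s/B+1$. Put $\beta=2$.

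The nonrecursive work in a call at level $i<j$ consists of $O(1)$ balanced passes over its data. All but $O(\beta^{j-i})$ of the tasks in these passes have footprint $O(\phi(s))$. Since $\beta<\alpha$, all but $O(\sum_{i<j}\alpha^i\beta^{j-i})=O(\alpha^j)$ tasks in the whole computation have footprint $O(\phi(s))$.

Choose $j$ so that $\alpha^j=\Theta(S)$ and there are fewer than $S$ exceptional tasks. Then
$$S(Z_S+1)=O\big(S\cdot\phi(n/S^{1/\log_2\alpha})\big),$$
which is the last column of Table 1.

For the lower bound, note that for $j\ge1$ there are $\Omega(\alpha^j)$ disjoint right branches that each contain a call at level $j$. Each of them is a stealable kernel. By Lemma 5.1, some execution with at most $S$ steals incurs $\Omega(S\phi(s))$ misses on first accesses alone. For bounded $S$, reading the input already costs this much.

At the top of each range in Table 1, the new bound is smaller than the old one by a factor of order $B$.

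**FFT.** For $2\le r\le n$, there are $O((n/r)\log_r n)$ tasks on more than $r$ items, and the other tasks have footprint $O(r/B+\sqrt r)$ (see [5]). Choosing $r$ with $S=\Theta((n/r)\log_r n)$ gives an overhead of $O((n/B)\log_r n+S\sqrt r)$. This implies the bound in [5], since $\sqrt r\le r/B+B$.

## 3 General Schedulers

We use the scheduling model of [5], stated in terms of nodes. A node is *ready* once all its predecessors have been executed. Each processor keeps a list of ready nodes. The front node is the one it will execute next, and the others form its task queue. Initially one list contains node 1 and the rest are empty. An execution is any sequence of the following events that executes every node.

* **Step.** A processor removes its front node and executes it. It places the nodes that become ready at the front of its list, with a left child ahead of a right child. Thus a join goes to the processor that reaches it second.
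* **Steal.** A processor with an empty list takes any node other than the front node from another list. This node is said to be *stolen*.

Work stealing is the special case in which a thief always takes the last node of a list.

A *run* is the set of nodes that a processor executes from the start, or from one of its steals, until its list is next empty. An execution with $S$ steals partitions the nodes into $S+1$ runs.

The following properties are immediate from the definition of a task.

* **(P1)** Every task is an interval of $1,\dots,N$, and every edge leads to a larger node.
* **(P2)** A path can enter a task only at its first node, and can leave it only from its last node. No path leads from $L_f$ to $R_f$.
* **(P3)** The only edges between nonconsecutive nodes are the edges $f\to\mathrm{first}(R_f)$, which pass over $L_f$, and the edges $\mathrm{last}(L_f)\to j_f$, which pass over $R_f$.

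**Lemma 3.1.** *Every run is a kernel and is executed in increasing order. One run has root 1. The roots of the others are the stolen nodes, and these are stealable.*

*Proof.* We claim that every list $u_0,u_1,\dots,u_r$, read from the front, has the following property. For each $i\ge1$ there is a fork $f_i$ with $u_i=\mathrm{first}(R_{f_i})$ and $u_0,\dots,u_{i-1}\in L_{f_i}$.

A steal preserves this property. Consider a step. By (P2), a successor of $u_0$ outside $L_{f_i}$ can only be $j_{f_i}$, and that node is not ready because $u_i$ has not been executed. So the new nodes lie in every $L_{f_i}$. If there are two new nodes, they are the children of the fork $u_0$, in the required order. This proves the claim.

Hence lists are increasing and only stealable nodes are stolen. After a step, every node in the list is larger than the node just executed, so runs are executed in increasing order. Finally, each node of a run other than its first entered the list when that run executed one of its predecessors. ∎

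## 4 The Cache Miss Analysis

### 4.1 Kernels and Stays

A kernel $K$ *spans* an interval $J=[a,b]$ if $K\cap J\ne\emptyset$, $\min K\le a$ and $\max K\ge b$.

**Lemma 4.1.** *In a family of disjoint kernels, at most two span any given interval.*

*Proof.* This is clear if $a=b$. Otherwise, let $T$ be the smallest task containing $J$. At most one kernel contains $\mathrm{first}(T)$. Let $K$ be any other kernel that spans $J$. By (P2), its root $r$ satisfies $\mathrm{first}(T)<r\le a$. Take a path within $K$ from $r$ to $\max K\ge b$. By the minimality of $T$, there are three cases.

1. $T=T_1;T_2$, with $a\in T_1$ and $b\in T_2$. Then $r\in T_1$, and the path contains $\mathrm{last}(T_1)$.
2. $T=\tau_f$, with $a\in L_f$ and $b\notin L_f$. Then $r\in L_f$, and the path contains $\mathrm{last}(L_f)$.
3. $T=\tau_f$, with $a\in R_f$ and $b=j_f$. Then $r$ lies in one of the branches, and the path contains $j_f$.

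In each case $K$ contains a node that depends only on $J$. So there is at most one such $K$. ∎

Fix an optimal sequential execution with a cache of $m\le k$ blocks. Suppose node $a$ misses on block $x$, and let $b$ be the last node to access $x$ before $x$ is next evicted or the execution ends. We call $J=[a,b]$ a *stay* of $x$. There are $Q(m)$ stays, and every access to $x$ lies in exactly one stay of $x$. Every node lies in at most $m$ stays, and these belong to distinct blocks.

Given a parallel execution and a stay $J$ of $x$, let $h(J)$ be the number of runs that access $x$ at a node of $J$.

**Lemma 4.2.** $C\le\sum_J h(J)$.

*Proof.* Consider the following replacement policy. For each stay $J$ of a block $x$, a run loads $x$ at its first access to $x$ in $J$, and discards $x$ after its last such access. Runs are executed in increasing order, so a processor executing node $u$ holds only blocks that have a stay containing $u$. There are at most $m$ of these, so the policy is feasible. It performs $\sum_Jh(J)$ loads, and an optimal policy performs no more. ∎

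### 4.2 Proof of Theorem 1

**Upper bound.** List the roots of the runs as $s_0<s_1<\dots<s_S$. Separately, list their largest nodes as $e_0>e_1>\dots>e_S$. Place one mark on $s_i$ and one on $e_i$ for each $i\ge2$, giving $2(S-1)$ marks in all.

We claim that the number of runs meeting an interval $J=[a,b]$ is at most 2 plus the number of marks in $J$.

* If $a<s_1$, every run that meets $J$, except those rooted at $s_0$ and $s_1$, has a marked root in $J$.
* If $b>e_1$, every run that meets $J$, except those ending at $e_0$ and $e_1$, has a marked largest node in $J$.
* Otherwise $s_1\le a$ and $b\le e_1$. A run that meets $J$ without spanning it has its root in $(a,b]$ or its largest node in $[a,b)$, and that node is marked. By Lemmas 3.1 and 4.1, at most two runs span $J$.

This proves the claim. Each mark lies in at most $m$ stays, so
$$C\le\sum_Jh(J)\le2Q(m)+2(S-1)m .$$

**Equality.** The example uses the interleaving in [5, Example 4.3]. Let $t=Q-2k$. Let $X$ and $Y$ be chains of nodes that read two disjoint sets of $k$ blocks. Let $z_1,\dots,z_t$ be nodes that read $t$ further blocks, and let $\varepsilon$ be a node that accesses nothing. A repeated symbol denotes new nodes with the same accesses. Define
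$$A_0=X;Y,\qquad A_i=X;(\varepsilon\parallel A_{i-1});Y,$$
$$D_0=(\varepsilon\parallel A_{S-1})\parallel Y,\qquad D_i=(D_{i-1}\parallel z_i);z_i .$$
The computation is $X;D_t$. Its sequential access sequence is $X^{S+1}Y^{S+1}z_1z_1\cdots z_tz_t$, which costs $2k+t=Q$.

Schedule it as follows.

1. Processor $P_0$ starts, and $P_1$ steals $A_{S-1}$ as soon as it is forked.
2. While $P_1$ waits, $P_0$ empties its list. It has then read $X$, $Y$ and every $z_i$.
3. Next $P_1$ proceeds. Each of $A_{S-2},\dots,A_0$ is stolen by a new processor. Each victim delays its node $\varepsilon$ until the stolen task has finished. So each of $P_1,\dots,P_S$ reads both $X$ and $Y$.
4. Processor $P_1$ arrives second at every remaining join, so it also reads every $z_i$.

There are $S$ steals, and at least $2k(S+1)+2t=2Q+2(S-1)k$ misses. ∎

## 5 The Worst Case for Each Computation

### 5.1 Turning Kernels into Runs

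Every run is a kernel. The next lemma is an approximate converse.

**Lemma 5.1.** *Let $K_1,\dots,K_s$ be disjoint stealable kernels. There is an execution with at most $2s$ steals, with each run on its own processor, that has the following property. A run that meets $K_i$ meets no other $K_l$, and contains only nodes reachable from the root of $K_i$.*

*Proof.* Take node 1 and the roots of the $K_i$ as the roots of a forest. Give every other node one of its immediate predecessors as its parent, choosing the parent in $K_i$ for nodes of $K_i$. Each $K_i$ then lies in its own tree. We cut at most $s$ edges of this forest, and then show that the resulting trees are the runs of an execution. This implies the lemma.

**Step 1: Removing obstructions.** Call a fork $f$ *bad* if $\mathrm{first}(R_f)$ is not a root, $f$ and $j_f$ lie in the same tree, and $\mathrm{last}(R_f)$ lies in a different tree.

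For a bad fork $f$, the tree containing $\mathrm{last}(R_f)$ contains neither $f$ nor $j_f$. By (P2) it lies inside $R_f$, so its largest node is $\mathrm{last}(R_f)$. That node determines $f$. Hence there are at most $s$ bad forks.

For every bad fork $f$, cut the edge $f\to\mathrm{first}(R_f)$, making $\mathrm{first}(R_f)$ a root. We claim that the new forest has no bad fork.

Suppose $g$ is bad in the new forest. Then $\mathrm{first}(R_g)$ is not a root, so $g$ was not bad in the old forest. Since $g$ and $j_g$ were in the same old tree, that tree also contained $\mathrm{last}(R_g)$. Its path from $g$ to $\mathrm{last}(R_g)$ must use a cut edge $f\to\mathrm{first}(R_f)$ with $f\in R_g$. The path later leaves $R_f$, so it contains $\mathrm{last}(R_f)$. Thus $f$ and $\mathrm{last}(R_f)$ were in the same old tree, although $f$ was bad. This contradiction proves the claim.

**Step 2: Scheduling.** Give each tree its own processor, called the *owner* of its nodes. Every root other than node 1 is stolen by its owner immediately after the corresponding fork is executed. We prove the following statement by induction on tasks $T$.

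> If $\mathrm{first}(T)$ is at the front of its owner's list, then there is a sequence of events on nodes of $T$ that executes each node of $T$ except $\mathrm{last}(T)$ on its owner, and leaves $\mathrm{last}(T)$ at the front of its owner's list.

This is trivial for a single node. For $T_1;T_2$, apply the statement to $T_1$, execute $\mathrm{last}(T_1)$, and apply the statement to $T_2$. This is valid because $\mathrm{last}(T_1)$ is the parent of $\mathrm{first}(T_2)$.

Now let $T=\tau_f$, and let $P$ own $f$. Execute $f$, make the steal if $\mathrm{first}(R_f)$ is a root, and apply the statement to $L_f$. Let $P'$ own $\mathrm{last}(L_f)$.

*Case 1: $\mathrm{first}(R_f)$ is a root, or $P'\ne P$.* Then $\mathrm{first}(R_f)$ is now at the front of its owner's list. By (P2), $P'$ owns no node of $R_f$. Apply the statement to $R_f$. The last nodes of the two branches are then at the fronts of different lists. Execute them so that the parent of $j_f$ goes second. This gives $j_f$ to its owner.

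*Case 2: $\mathrm{first}(R_f)$ is not a root, and $P'=P$.* Execute $\mathrm{last}(L_f)$, apply the statement to $R_f$, and execute $\mathrm{last}(R_f)$. The join goes to the owner of $\mathrm{last}(R_f)$. This is correct if that node is the parent of $j_f$. Otherwise $P$ owns $j_f$, and since $f$ is not bad, $P$ also owns $\mathrm{last}(R_f)$.

Finally, apply the statement to the whole computation and execute node $N$. ∎

### 5.2 Proof of Theorem 2

**Part (i), upper bound.** Let $K_0,K_1,\dots$ be the runs, where $K_0$ has root 1. By Lemma 4.1, at most two of the runs counted by $h(J)$ span the stay $J=[a,b]$. These contribute at most $2Q$ to the sum in Lemma 4.2, taken with $m=k$.

Any other run $K$ counted by $h(J)$ accesses the block of $J$, and has $\min K\in(a,b]$ or $\max K\in[a,b)$. The stays containing a given node belong to distinct blocks. So each of these two conditions accounts for at most $\mathrm{fp}(K)$ stays, and the first never holds for $K_0$. Therefore
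$$C\le\sum_Jh(J)\le2Q+\mathrm{fp}(K_0)+2\sum_{i\ge1}\mathrm{fp}(K_i)\le3Q+2\Phi(S).$$
The last step uses Lemma 3.1 and the fact that no footprint exceeds $Q$.

**Part (i), lower bound.** The sequential execution shows that $C^*(S)\ge Q$. In the execution of Lemma 5.1, each run starts with an empty cache, so the runs that meet $K_i$ incur at least $\mathrm{fp}(K_i)$ misses between them. Hence $C^*(S)\ge\Phi(\lfloor S/2\rfloor)$. Splitting a family of kernels into groups gives
$$\Phi(S)\le2\Phi(\lfloor S/2\rfloor)+\Phi(1)\le2C^*(S)+Q\le3C^*(S).$$
So $Q+\Phi(S)\le4C^*(S)$.

**Part (ii).** Call a task *big* if its footprint exceeds $Z_S$. There are at most $S-1$ big tasks, and any task containing a big task is big. So the computation is partitioned into at most $S$ maximal tasks that are not big, and at most $2(S-1)$ single nodes. With a cache of $Z_S+1$ blocks, each part costs at most its footprint. Thus
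$$Q(Z_S+1)\le S(Z_S+2).\tag{1}$$
If $Z_S<k$, apply Theorem 1 with $m=Z_S+1$ to get $C\le S(4Z_S+6)$. Otherwise apply it with $m=k\le Z_S$ to get $C\le2Q+2SZ_S$. An execution without steals costs $Q$. ∎

**Remark.** Up to constants, part (ii) also follows by combining (1) with [5, Theorem 2.1], applied to a smaller cache. Part (i) cannot be obtained in that way. To see this, let $D_0=\varepsilon$ and $D_i=D_{i-1}\parallel z_i$, where the node $z_i$ reads block $i\bmod k$. In $D_{Sk}$ every stealable kernel has footprint 1, so part (i) gives $C^*(S)=\Theta(k+S)$. On the other hand $Q(m)\ge S(k-m)$, so $Q(m)+Sm\ge Sk$ for every $m\le k$.

## 6 Balanced Computations

### 6.1 Proof of Theorem 3

Call a fork-join task $\tau_f$ *active* if it contains a stolen node other than $f$. By Lemma 3.1, an inactive fork-join task lies within one run. Call an active task *small* if its footprint is at most $k$, and *large* otherwise. Let $H$ be the number of large active tasks.

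**Lemma 6.1.** *Under either replacement policy, $C\le Q+(3S+2H+1)k$.*

*Proof.* The maximal small active tasks are disjoint and each contains a stolen node, so there are at most $S$ of them. A run that meets such a task either contains its first node or has a stolen root inside it. So there are at most $2S$ nonempty intersections between runs and these tasks. Each intersection is executed consecutively and has footprint at most $k$. Together they cost at most $2Sk$.

Delete these tasks from the sequential order. Also cut the order just before $\mathrm{first}(R_f)$ and just before $j_f$, for each large active task $\tau_f$. At most $S+2H+1$ intervals remain.

Each of these intervals lies within one run. Indeed, let $u$ and $u+1$ be in the same interval. If $u+1$ is $\mathrm{first}(R_f)$ or $j_f$ for some $f$, then $\tau_f$ contains both nodes and must be inactive. Otherwise $u+1$ is not stolen, and $u$ is its only predecessor.

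Each interval costs at most $k$ more than it does in the sequential execution, by the usual argument [1, 2]. Under optimal replacement, the processor can imitate the sequential execution at the price of at most $k$ extra loads. Under LRU, it incurs at most $k$ misses until it has accessed $k$ distinct blocks, and from then on the two caches agree. Adding these costs proves the lemma. ∎

**Lemma 6.2.** *In a $d$-balanced computation, $H=O\big(dS\log(2+Q/(Sk))\big)$.*

*Proof.* For $i\ge0$, let class $i$ consist of the active tasks with footprint in $(2^ik,2^{i+1}k]$. By Definition 2.2, a nested sequence within one class has at most $d$ members. So a class has at most $d$ times as many members as it has minimal members.

The minimal members of class $i$ are disjoint. Each contains a stolen node, and each incurs more than $(2^i-1)k$ misses in the sequential execution. Therefore
$$H\le dS+d\sum_{i\ge1}\min\Big\{S,\ \frac{2Q}{2^ik}\Big\}=O\Big(dS\log\Big(2+\frac Q{Sk}\Big)\Big).\qquad∎$$

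The two lemmas give the upper bound in Theorem 3.

For the lower bound, let $T_0$ be a chain, called a *leaf*, that reads $k$ distinct blocks. Let $T_i=(T_{i-1}\parallel T'_{i-1});Y_i$. Here $T'_{i-1}$ is a copy of $T_{i-1}$ on new blocks, and $Y_i$ is a chain that rereads the blocks of the last leaf of $T'_{i-1}$. The computation $T_{s+t+1}$ is 1-balanced and has $Q=2^{s+t+1}k$ under either policy.

This computation contains $2^s$ disjoint copies of $T_{t+1}$. In each copy, take as a kernel the path from the first node of the second leaf to the end of the copy. This path passes through the chains $Y_1,\dots,Y_{t+1}$. For $i\ge2$, the leaf that $Y_i$ rereads is not reachable from the root of the path.

Lemma 5.1 now gives an execution with at most $S=2^{s+1}$ steals in which the blocks of $2^st$ distinct leaves are each loaded by at least two processors. Every other block is loaded at least once. Hence
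$$C\ge Q+2^stk=Q+\tfrac12Sk\log_2(Q/(Sk)).\qquad∎$$

### 6.2 LRU Without Balance

Without balance, one steal can raise the LRU cost by a factor approaching $k$. So Theorems 1 and 2 do not extend to LRU with the same cache size. The access pattern below resembles one used by Herlihy and Liu [10] for futures.

Let the chains $U_1,U_2,\dots$ read successive groups of $k$ terms of a cyclic sequence of $k+1$ blocks. Let $V_i$ be $U_i$ reversed. Put $D_0=\varepsilon\parallel\varepsilon$ and $D_i=(D_{i-1}\parallel U_i);V_i$.

In the sequential execution, the least recently used block after $V_i$ is the one that $U_{i+1}$ omits. So $D_t$ costs $k+t-1$. Now steal the right branch of $D_0$, and delay the thief until the victim's list is empty. The victim executes $U_1,\dots,U_t$ and misses on all $kt$ accesses.

## A Execution Stacks

We now let tasks declare *frames* of local variables. A node may access global data and the frames of tasks that contain it. The sequential execution keeps all frames on one stack. The quantities $Q(m)$, $\mathrm{fp}$ and $Z_S$ refer to these sequential addresses.

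In a parallel execution, a right branch $R_f$ may open a new stack if it is stolen or if $L_f$ contains a stolen node. This covers the stolen and pseudo-stolen tasks of [5]. Frames are otherwise stacked as in the sequential execution. So while a task holds a stack open, the addresses on that stack differ from the sequential ones by a common offset.

We make three assumptions. The first two hold for the algorithms of Section 2.1, and the third is a convention for the run-time system.

* **(A1)** Each right branch accesses the frames of $O(1)$ tasks that properly contain it.
* **(A2)** Every word of a frame is accessed within the task that declares it.
* **(A3)** A processor that opens a stack reuses its most recently emptied stack, if it has an empty one.

**Proposition A.1.** *Under (A1)–(A3) there is a constant $c$ such that every execution with $S\ge1$ steals has $C=O(Q(m)+Sm)$ for all $1\le m\le k/c$. Consequently, if $k\ge c$, then $C=O(Q(\lfloor k/c\rfloor)+S(Z_S+1))$.*

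The proof combines Lemma 4.1 with the standard phase argument for paging (compare [11]) and the treatment of misaligned blocks in [6].

*Proof.* Call the following tasks *major*: the whole computation, the stolen branches, and each $R_f$ for which both $L_f$ and $R_f$ contain stolen nodes. There are fewer than $S$ of the last kind, since each is determined by a pair of consecutive stolen nodes.

Call any other branch that opens a stack *minor*. A minor task contains no stolen node. So it lies within one run, and no stack is opened inside it.

Divide the sequential order greedily into maximal intervals of footprint at most $2m$. Each interval but the last has footprint $2m$, and so contributes at least $m$ to $Q(m)$. Cut further at both ends of each major task, and after the largest node of each run. This gives at most $Q(m)/m+5S+1$ pieces. A run that meets a piece spans it, so by Lemma 4.1 at most two runs meet each piece.

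We claim that a piece $I$ accesses $O(m)$ blocks in the parallel execution. Its global data occupies at most $2m$ blocks. All nodes of $I$ have the same smallest major task $T$ containing them. The frames they access fall into four groups.

1. Frames of tasks that properly contain $T$. By (A1) there are $O(1)$ of these.
2. Frames declared within $T$ but not within a minor task. These have a common offset.
3. Frames declared within minor tasks that meet $I$ but are not contained in $I$. There are at most two such tasks, with one offset each.
4. Frames declared within minor tasks contained in $I$.

The first three groups involve $O(1)$ offsets. Words that lie in $2m$ blocks lie in at most $4m$ blocks after a common shift. So these groups account for $O(m)$ blocks.

For the fourth group, (A2) shows that a minor task contained in $I$ uses at most $2mB$ words of its stack. By (A3), all such tasks in one run use the same stack, because no major task begins or ends in the interior of $I$. So this group also accounts for $O(m)$ blocks.

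Thus each piece accesses at most $cm$ blocks, for a constant $c$. If $cm\le k$, each of its two runs executes its share with at most $cm$ misses. The total is at most
$$2cm\,\big(Q(m)/m+5S+1\big)=O(Q(m)+Sm).$$
For the second statement, take $m=\min\{Z_S+1,\lfloor k/c\rfloor\}$ and use (1). ∎

## B Invalidations

We return to fixed addresses, but now let a write invalidate all other cached copies of its block. Write $u\prec v$ if there is a nonempty path from $u$ to $v$. We assume that any two nodes that access the same block, at least one of them by writing, are ordered by $\prec$. This excludes races and false sharing.

**Lemma B.1.** *Let $K$ and $K'$ be disjoint kernels with $\min K<\min K'$. If $w\in K'$, $v\in K$ and $w\prec v$, then $\max K'<v$.*

*Proof.* Otherwise, a path within $K'$ from its root to its largest node has an edge that passes over $v$. By (P3), this edge passes over a branch of some fork $f$, and that branch contains $v$. The root of $K$ comes before the branch, so $f\in K$ by (P2).

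Hence $f\notin K'$, and the edge must be $\mathrm{last}(L_f)\to j_f$. So $v\in R_f$, and the root of $K'$ lies in $L_f$. But then there is a path from $L_f$ through $w$ to $R_f$, contrary to (P2). ∎

**Proposition B.2.** *In this setting, the upper bounds of Theorems 1 and 2 hold after multiplication by 3.*

*Proof.* Use the policy of Lemma 4.2, reloading a block whenever it is needed after an invalidation. It suffices to show that a stay $J=[a,b]$ of a block $x$ causes at most $2h(J)$ reloads.

Consider the $h(J)$ runs that access $x$ in $J$. Cut $J$ after each node of $[a,b)$ that is the largest node of one of these runs. This makes at most $h(J)$ cuts.

Suppose a run $K$ reloads $x$ at node $v$, having last accessed it at $u\in J$. Then another run $K'$ wrote $x$ at a node $w$ executed between $u$ and $v$. By our assumption $u\prec w\prec v$, so $w\in J$.

If $\min K'<\min K$, then Lemma B.1 applied to $u\prec w$ gives $\max K<w$, which is false. So $\min K<\min K'$, and Lemma B.1 gives $w\le\max K'<v$. Hence there is a cut between $u$ and $v$.

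It follows that $v$ lies in a piece of $J$ other than the first, that $v$ is the first access of $K$ to $x$ in this piece, and that $K$ spans the piece. By Lemma 4.1 each such piece contains at most two reloads, and there are at most $h(J)$ such pieces. ∎
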